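# The oracle property of penalized mixtures of regressions for communities of rare and common species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species archetype models cluster species by their environmental response while giving each species its own intercept. Hui, Warton and Foster (2015) proposed two grouped penalties, MIXGL1 and MIXGL2, for variable selection in these models. Their oracle theorems concern a simpler mixture, with identically distributed single responses and no unit-specific parameters. We extend both theorems to mixtures whose units have arbitrary, unequal sizes. The results hold for every global maximizer and allow the numbers of covariates and components to grow. Combined with a stratified conditional likelihood, they cover archetype models for presence–absence, count and presence-only data. Selection is consistent for arbitrary intercepts, with no relation required between the numbers of sites and species, even when no species can be classified reliably. Asymptotic normality holds under an additional interiority condition on the mixing proportions of rare species. We also show that fitting the intercepts, as is usually done, can make the global maximizer inconsistent. For ordinary mixtures with $N$ observations, $p$ covariates and $d$ relevant coefficients, the requirement $p^5/N\to0$ is replaced by $dp/N\to0$, up to logarithmic factors.

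## 1. Introduction

Ecological surveys typically record a few species often and most species rarely. Species archetype models (SAMs) [Dunstan, Foster and Darnell (2011)] share information by assigning species to a small number of regression curves. Ecologists then want to know which covariates shape each curve.

Hui, Warton and Foster (2015), hereafter HWF, addressed this question with two penalties that group the coefficients of a covariate across components. They proved an oracle property for each in a finite mixture of regression (FMR) model with $N$ identically distributed observations and a fixed number $K$ of components. Some local maximizer is selection consistent if $p^4/N\to0$, and is asymptotically normal if $p^5/N\to0$.

These theorems do not cover the SAMs to which the penalties were applied. In a SAM the unit being clustered is a species, and every unit brings a nuisance intercept. Some species have so many records that their archetype is evident, while others have so few that it can never be determined. HWF also left open whether the oracle property holds for presence-only data.

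In this article, we prove the oracle property for mixtures containing both kinds of unit in any proportion (Theorems 1 and 2). The sample size that matters is the total number of records. We then verify the regularity conditions for SAMs from assumptions on the covariates (Theorem 3). The intercepts are removed by conditioning, and Proposition 1 shows that maximizing over them can fail. Ordinary FMR models are a special case, in which we obtain conclusions for global maximizers under a much weaker growth condition than that of HWF.

Earlier theory for penalized FMR models includes Khalili and Chen (2007) and Khalili and Lin (2013). Städler, Bühlmann and van de Geer (2010) and Wang, Zhang and Mai (2023) obtained estimation rates with more covariates than observations, and Khalili et al. (2026) proved selection consistency with an overspecified order in fixed dimension. None of these allows unit-specific parameters. Wei and Nguyen (2022) obtained posterior contraction rates for units of unequal but bounded size, in fixed dimension and without such parameters. The oracle theory for grouped panels [Bonhomme and Manresa (2015), Su, Shi and Phillips (2016)] allows unit effects, but relies on units being long enough to classify. Conditioning out intercepts is classical [Andersen (1970)]. Rost (1990) and Deb and Trivedi (2013) used it in mixtures, and letting the mixing proportions depend on the total follows Rost's mixed Rasch model. Our contribution is an oracle theory that holds across all unit sizes, with nuisance intercepts and growing dimension.

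## 2. Finite mixture of regression models

Consider independent units $j=1,\ldots,s$, with data $y_j$ and known sizes $m_j\ge1$, and put $N=\sum_jm_j$. Unit $j$ has density
$$
\sum_{k=1}^K\omega_{jk}f_j(y;\beta_k^0),\qquad \beta_k^0\in\Theta\subset\mathbb R^p,
$$
where $K\ge2$ is known and $\omega_j$ is the distribution of its unobserved label $z_j$. The $\omega_j$ are unknown and may be degenerate, so fixed labels are allowed.

A unit is *small* if $m_j\le\log^2N$, and *large* otherwise. The small units are divided into known strata $g=1,\ldots,G$, within which they share a family $f_j=f_g$. The large units form stratum $0$ and may have different families. We condition on their labels, which remain unobserved. Let $s_g$ be the number of units in stratum $g$, and let $\pi_g^0$ be the average of their $\omega_j$.

We fit one probability vector per stratum. With $\beta=(\beta_1,\ldots,\beta_K)\in\Theta^K$ and $\Psi=(\beta,\pi_0,\ldots,\pi_G)$, the log-likelihood is
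$$
\ell(\Psi)=\sum_{j=1}^s\log h_j(y_j),\qquad h_j(y)=\sum_{k=1}^K\pi_{g(j),k}f_j(y;\beta_k).\tag{1}
$$
For $g\ge1$, write $h_g$ for the common value of $h_j$ and $h_g^0$ for its value at $\Psi^0$. An ordinary FMR model has $m_j=1$ and a single stratum, with the covariates included in $y_j$.

In a SAM, species $j$ is observed at sites $i=1,\ldots,n$ with covariates $x_i$. Given $z_j=k$, its responses are independent Bernoulli or Poisson variables with canonical parameter
$$
\alpha_j+x_i'\beta_k^0.\tag{2}
$$
Let $\nu$ be the empirical distribution of the $x_i$. For presence-only data, (2) is the log-intensity of a Poisson process, and $\nu$ is the distribution of the covariates over the study region.

We condition on the total number of records $t_j$ of each species. For presence–absence data this gives
$$
f_j(y;\vartheta)=\frac{\exp(\vartheta'\sum_iy_ix_i)}{e_{t_j}(e^{x_1'\vartheta},\ldots,e^{x_n'\vartheta})},\qquad m_j=\min(t_j,n-t_j),\tag{3}
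$$
where $e_t$ is the elementary symmetric polynomial of degree $t$. For count and presence-only data, $m_j=t_j$, and the covariate values at the records are independent with $\nu$-density
$$
q_\vartheta(x)=e^{x'\vartheta}\Big/\int e^{\tilde x'\vartheta}\,d\nu(\tilde x).\tag{4}
$$
The intercepts have disappeared. However, a total carries information about the label, so $\omega_j$ may depend on both $t_j$ and $\alpha_j$. We therefore stratify the small species by their totals.

## 3. Penalties for variable selection

Let $\tilde\beta$ come from a global maximizer of (1), and write $\beta_{\cdot l}=(\beta_{1l},\ldots,\beta_{Kl})$. Fix $\gamma>0$. We maximize $\ell(\Psi)-N\lambda\mathcal P(\beta)$, where $\mathcal P$ is one of the penalties of HWF.

**Definition 1.** The MIXGL2 penalty is $\mathcal P(\beta)=\sum_lw_l\|\beta_{\cdot l}\|$, with $w_l=\|\tilde\beta_{\cdot l}\|^{-\gamma}$.

**Definition 2.** The MIXGL1 penalty is $\mathcal P(\beta)=\sum_l(\sum_kw_{kl}|\beta_{kl}|)^{1/2}$, with $w_{kl}=|\tilde\beta_{kl}|^{-\gamma}$.

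We set $\infty\cdot0=0$. Coordinates such as the intercept of an ordinary FMR model may be left out of the sums.

The MIXGL1 weights refer to the labels of $\tilde\beta$. We therefore maximize over the set $\mathcal D$ of those $\beta\in\Theta^K$ that no relabelling brings closer to $\tilde\beta$. For MIXGL2 this only fixes the labels. In stating results, $\tilde\beta$ is labelled to be closest to $\beta^0$.

### 3.1. Asymptotic properties

All limits are as $N\to\infty$, and $c,C$ denote positive constants independent of $N$, $p$ and $K$. Fix a sequence $\kappa$ with
$$
\max(\log N,e^K)\le\kappa=N^{o(1)}.
$$
Thus $K=o(\log N)$ is allowed, and for fixed $K$ one may take $\kappa=\log N$. The estimators do not depend on $\kappa$.

We write $u\lesssim v$ if $u\le\kappa^Cv$ for some $C$, and $u\ll v$ if $\kappa^Cu/v\to0$ for every $C$. For random quantities these hold with probability tending to one and in probability, respectively. In particular, $u\le N^{-\epsilon}v$ implies $u\ll v$. Bounds are uniform over units, strata and components.

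**Definition 3.** The target set $\mathcal S$ consists of the unpenalized coordinates together with $\{(k,l):\beta^0_{\cdot l}\ne0\}$ for MIXGL2, or $\{(k,l):\beta^0_{kl}\ne0\}$ for MIXGL1. Put $d=|\mathcal S|$, and let $\mathcal V\subset\mathbb R^p$ be spanned by the coordinates $l$ that occur in $\mathcal S$.

We use four regularity conditions, which are verified for specific models in Section 4.

**(R1)** $\Theta$ is convex and compact, lies in $\{\|\vartheta\|\le C\}$, and contains the $\ell_1$-ball of radius $c$ about each $\beta^0_k$. For a constant $\Delta\in(0,1]$, $\|\beta_k^0-\beta_{k'}^0\|\ge\Delta$ when $k\ne k'$. Also $G\lesssim1$, and $\sum_jm_j\omega_{jk}\gtrsim N$ for each $k$.

**(R2)** For $g\ge1$, $f_g$ is positive, three times continuously differentiable in $\vartheta$, and twice continuously differentiable as a map into $L^1$. There are positive semidefinite matrices $M_j=M_j(y_j)$ such that, on $\Theta$,
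$$
|D^r\log f_g(y_j;\vartheta)[u_1,\ldots,u_r]|\le\prod_{t=1}^r(u_t'M_ju_t)^{1/2}
$$
for $r=1,2$, and also for $r=3$ when all $u_t\in\mathcal V$. They satisfy
$$
\|EM_j\|\lesssim1,\qquad E\max_j\|M_j\|\lesssim p,\qquad E\max_j\|M_j|_{\mathcal V}\|^2\lesssim d^2,
$$
and $E(u'M_ju)^2\lesssim1$ for unit $u\in\mathcal V$. Here $M_j|_{\mathcal V}$ is the principal submatrix on $\mathcal V$.

**(R3)** For all $\Psi$, $k$ and $g\ge1$,
$$
\pi_{gk}^0\prod_{k'=1}^K\|\beta_{k'}-\beta_k^0\|\lesssim\|h_g-h_g^0\|_1,\qquad
\|\pi_g-\pi_g^0\|\lesssim\|h_g-h_g^0\|_1+\|\beta-\beta^0\|.
$$

**(R4)** For large units, $f_j(y;\vartheta)=\exp\{\vartheta'T_j(y)-A_j(\vartheta)\}$ with $\|T_j\|_\infty\le Cm_j$. On $\Theta$, the eigenvalues of $\nabla^2A_j$ lie in $[cm_j,Cm_j]$, and $|D^3A_j[u_1,u_2,u_3]|\le Cm_j$ for unit $u_t\in\mathcal V$.

Define the following quantities, with extrema taken over penalized coordinates.

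| | $a_N$ | $b_N$ | $\beta_*$ |
|---|---|---|---|
| MIXGL2 | $\max_{\mathcal S}w_l$ | $\min_{\mathcal S^c}w_l^2$ | $\min_{\mathcal S}\lVert\beta^0_{\cdot l}\rVert$ |
| MIXGL1 | $\max_{\mathcal S}(w_{kl}/\lvert\beta^0_{kl}\rvert)^{1/2}$ | $\min_{\mathcal S^c}w_{kl}$ | $\min_{\mathcal S}\lvert\beta^0_{kl}\rvert$ |

Call a stratum $g\ge1$ *balanced* if $\min_k\pi^0_{gk}\ge1/\kappa$. The remaining conditions are:

- **(A)** $\lambda a_N\lesssim N^{-1/2}$.
- **(A′)** $\lambda a_N\ll(Nd)^{-1/2}$.
- **(B)** $\lambda b_N^{1/2}\gg(p/N)^{1/2}$.
- **(C)** $dp\ll N$ and $\beta_*\gg(d/N)^{1/2}$.
- **(C′)** The number of small units in unbalanced strata is $\ll N^{1/2}$.

Condition (C′) takes the place of the usual assumption that the mixing proportions are interior. It is used only for asymptotic normality.

Let $\mathcal G$ contain the balanced strata with $s_g\ge d^{1/2}N^{1/4}$. For $g\in\mathcal G$, let $I_g$ be the Fisher information of $h_g$ for $(\beta_{\mathcal S},\pi_{g1},\ldots,\pi_{g,K-1})$ at $\Psi^0$, and put
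$$
\tilde I_g=I_{g,\beta\beta}-I_{g,\beta\pi}I_{g,\pi\pi}^{-1}I_{g,\pi\beta}.
$$
For a large unit, let $J_j$ be its information for $\beta_{\mathcal S}$ when $z_j$ is known. The oracle information is
$$
\mathcal I=\sum_{g\in\mathcal G}s_g\tilde I_g+\sum_{j\text{ large}}J_j .
$$

**Theorem 1 (Oracle property of MIXGL2).** *Under (R1)–(R4), (A), (B) and (C), every global maximizer for the MIXGL2 penalty has the following properties.*

- *Estimation consistency:* $\|\hat\beta-\beta^0\|\lesssim(d/N)^{1/2}$.
- *Covariate selection consistency: with probability tending to one, $\hat\beta_{\cdot l}=0$ for exactly those penalized $l$ with $\beta^0_{\cdot l}=0$.*
- *Asymptotic normality: suppose (A′) and (C′) also hold. Then the eigenvalues of $\mathcal I/N$ lie in $[\kappa^{-C},\kappa^C]$, $\|\hat\beta-\beta^0\|^2=O_p(\operatorname{tr}\mathcal I^{-1})$, and*
$$
\Gamma_N\mathcal I^{1/2}(\hat\beta_{\mathcal S}-\beta^0_{\mathcal S})\xrightarrow{d}\mathcal N(0,\Sigma)
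$$
*for any deterministic $\Gamma_N$ with a fixed number of rows and $\Gamma_N\Gamma_N'\to\Sigma$.*

All proofs are in the Supplementary Material. MIXGL1 also finds the zero coefficients of covariates that matter to only some components.

**Theorem 2 (Oracle property of MIXGL1).** *Under (R1)–(R4), (A), (B) and (C), every global maximizer for the MIXGL1 penalty has the following properties.*

- *Estimation consistency:* $\|\hat\beta-\beta^0\|\lesssim(d/N)^{1/2}$.
- *Coefficient selection consistency: with probability tending to one, $\hat\beta_{kl}=0$ for exactly those penalized $(k,l)$ with $\beta^0_{kl}=0$.*
- *Asymptotic normality: if (A′) and (C′) also hold, so does the last part of Theorem 1, with the MIXGL1 set $\mathcal S$.*

The dimension requirement permits $p\le N^{1/2-\epsilon}$ for any $d$, and $p\le N^{1-\epsilon}$ for bounded $d$.

The tuning conditions are compatible. Put $r_N=(p/N)^{1/2}$ and suppose $\beta_*\ge N^\epsilon r_N$. Lemma 1 below gives $\|\tilde\beta-\beta^0\|\lesssim r_N$. Hence $a_N\le C\beta_*^{-\gamma}$ and $b_N^{1/2}\gtrsim r_N^{-\gamma}$ for MIXGL2, while $a_N\le C\beta_*^{-(1+\gamma)/2}$ and $b_N^{1/2}\gtrsim r_N^{-\gamma/2}$ for MIXGL1. If $\gamma\ge2/\epsilon$, the ratio of these bounds is $\gtrsim N^{3/4}\gg(dp)^{1/2}$, so a deterministic $\lambda$ satisfies both (A′) and (B). When $p$ and $\beta^0$ are fixed, every $\gamma>0$ works.

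## 4. Application

We now turn to SAMs. Retain the species with $m_j\ge2K-1$, and let $N$ be their total size. For a constant $B$, take
$$
\Theta=\{\vartheta:|x'\vartheta|\le B\text{ on the support of }\nu\}.
$$
The assumption on the covariates is as follows.

**(D)** On the support of $\nu$, $\|x\|_\infty\le C$ and $|x'\beta^0_k|\le B-1$. For every unit vector $u$,
$$
\int(u'x)^2d\nu\le C,\qquad\iint|u'(x-\tilde x)|\,d\nu(x)\,d\nu(\tilde x)\ge c,
$$
and $\int(u'x)^4d\nu\le C$ if $u\in\mathcal V$. For presence–absence data we require
$$
n^{-2}\sum_{i,i'\notin J}|u'(x_i-x_{i'})|\ge c
$$
for every set $J$ of at most $4K$ sites.

**Theorem 3 (Oracle property for SAMs).** *Consider a presence–absence, count or presence-only SAM with arbitrary intercepts, conditionally on the totals and on the labels of the large species. Assume (D), that the archetypes are separated by a constant $\Delta$, and that $\sum_jm_j\omega_{jk}\gtrsim N$ for each $k$. Then (R1)–(R4) hold, so Theorems 1 and 2 apply to the stratified conditional likelihood.*

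The theorem covers a bounded number of species at many sites, many species at a bounded number of sites, and the intermediate regimes. It also covers communities in which every species has a bounded number of records.

Condition (C′) holds in each of the following cases.

1. At most $N^{1/2-\epsilon}$ species are small.
2. The labels are independent of the totals and have probabilities at least $1/\kappa$.
3. The labels are drawn with fixed positive probabilities, as in the original SAM, and $t_j+ne^{\alpha_j}=o(\log N)$ uniformly over the small species.

In the last case, Bayes' formula gives $\omega_{jk}\ge P(z_j=k)\exp(-2Bt_j-e^Bne^{\alpha_j})$, so all strata are balanced for a suitable $\kappa$. For presence-only data, $n$ is replaced here by the area of the region.

The cutoff $2K-1$ is familiar from identifiability theory [Teicher (1963), Vandermeulen and Scott (2019)], and it cannot be lowered in Theorem 3. Take one covariate equal to $\pm1$ on two halves of the sites, and all totals equal to $2K-2$. The conditional distribution then has $2K-2$ free probabilities and $2K-1$ parameters. By invariance of domain, the parametrization is not injective on any open set.

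HWF fit the intercepts in (2) by joint maximum likelihood. For a single Poisson regression this agrees with conditioning. In a mixture it need not, however many sites are sampled.

**Proposition 1 (Failure of joint fitting).** *There is a count SAM with $K=2$, $p=1$, fixed nonzero coefficients, equal intercepts and independent equiprobable labels for which the following holds. Maximize the joint likelihood over $(\alpha_1,\ldots,\alpha_s,\beta,\pi)$, using either penalty with any weights satisfying $\lambda a_N=o_p(1)$. As $s\to\infty$, with any even numbers of sites, all global maximizers lie outside a fixed neighbourhood of $(\beta^0,\pi^0)$ and of its relabelling, with probability tending to one. The assumptions of Theorem 3 and (C′) hold in this model with probability tending to one.*

Finally, the regularity conditions hold in ordinary FMR models of the type used in the main simulation study of HWF.

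**Proposition 2 (Binomial FMR models).** *Consider a logistic binomial FMR model with fixed $K$, fixed positive mixing proportions and a fixed number of trials, at least $2K-1$. Let the covariate vectors be independent and identically distributed. For every unit $u$, suppose that $u'x$ has sub-Gaussian norm at most $C$ and that $P(|u'x|\le c)\le1/(4K)$. If $\Theta=\{\|\vartheta\|\le B\}$, $\|\beta_k^0\|\le B-1$ and the components are $\Delta$-separated, then (R1)–(R4) and (C′) hold.*

## 5. Discussion

Both grouped penalties keep their oracle property in archetype models once the intercepts are conditioned out and the rare species are stratified. Species need not be classifiable to contribute information. Theorem 3 also answers the presence-only question of HWF for Poisson process models.

Several restrictions remain. The number of archetypes is known, and (D) requires fewer covariates than sites. Our regularity conditions are global, as is natural for global maximizers, so they are not implied by local conditions on the Fisher information. The rate and tuning conditions carry powers of $\kappa$. Without (C′) we prove consistency and selection but no limit law, since boundary mixing proportions may affect that law.

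We have not shown that an EM algorithm finds a global maximizer, or that an information criterion finds a suitable $\lambda$. HWF asked whether such a criterion should use the number of sites or the number of species. The size of $\mathcal I$ suggests the number of records as a third candidate.

## Supplementary Material

We use two inequalities of Tropp (2016), for independent symmetric random matrices of order $D$. If the $W_j$ are positive semidefinite, then
$$
E\Big\|\sum W_j\Big\|\le C\Big\|\sum EW_j\Big\|+C\log(2D)\,E\max\|W_j\|.\tag{5}
$$
If they are centred, then
$$
E\Big\|\sum W_j\Big\|\le C\log(2D)\Big\{\Big\|\sum EW_j^2\Big\|^{1/2}+(E\max\|W_j\|^2)^{1/2}\Big\}.\tag{6}
$$
Since $G\lesssim1$, Markov's inequality turns bounds in expectation into $\lesssim$ bounds that hold for all strata at once. We work throughout on events whose probability tends to one. Note that $C^K\lesssim1$, and that $d\le Kp$ and (C) give $d\ll N^{1/2}$.

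### S1. A global likelihood bound

Let $\rho(\beta)$ be the distance from $\beta$ to the nearest relabelling of $\beta^0$. The next lemma uses the square-root likelihood ratio method [see Wong and Shen (1995)]. Conditioning on the labels of large units makes each of them count in proportion to its size.

**Lemma 1.** *With probability tending to one, for all $\Psi$,*
$$
\ell(\Psi)-\ell(\Psi^0)\le\kappa^Cp-\kappa^{-C}N\rho(\beta)^2,\tag{7}
$$
$$
\ell(\Psi)-\ell(\Psi^0)\le\kappa^C\{p+N\|\beta-\beta^0\|^2\}-\kappa^{-C}\sum_{g\ge1}s_g\|\pi_g-\pi_g^0\|^2.\tag{8}
$$
*For $\beta$ supported on $\mathcal S$, both hold with $d$ in place of $p$.*

*Proof.* Fix $\Psi$. For $g\ge1$, the true densities of the units average to $h_g^0$. The arithmetic–geometric mean inequality gives
$$
\prod_{j\in g}E\sqrt{h_g(y_j)/h_g^0(y_j)}\le\Big(\int\sqrt{h_gh_g^0}\Big)^{s_g}\le\exp\{-s_g\|h_g-h_g^0\|_1^2/8\}.
$$
For a large unit, strong convexity of $A_j$ gives
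$$
\int\sqrt{f_j(y;\vartheta)f_j(y;\vartheta')}\le\exp(-c_1m_j\|\vartheta-\vartheta'\|^2).\tag{9}
$$
Define the disjoint sets $V_k=\{k':\|\beta_{k'}-\beta_k^0\|<\Delta/4\}$, and put $\Pi_k=\sum_{k'\in V_k}\pi_{0k'}$. Set $\varepsilon_k=\Delta/4$ if $V_k$ is empty, $\varepsilon_k=\|\beta_{k'}-\beta_k^0\|$ if $V_k=\{k'\}$, and $\varepsilon_k=0$ otherwise.

If $z_j=k$, then $h_j^0\ge\pi^0_{0k}f_j(\cdot;\beta_k^0)$ and $\pi^0_{0k}\ge1/N$. Split $h_j$ into its components inside and outside $V_k$. For the first part, use (9) if $V_k$ is a singleton and Cauchy–Schwarz otherwise. For the second, apply (9) to each term. This gives
$$
\begin{aligned}
E\sqrt{h_j/h_j^0}&\le\sqrt{\Pi_k/\pi^0_{0k}}\,e^{-c_1m_j\varepsilon_k^2}+K\sqrt N e^{-c_1m_j\Delta^2/16}\\
&\le\Big(\sqrt{\Pi_k/\pi^0_{0k}}+N^{-1}\Big)e^{-c_1m_j\varepsilon_k^2/2},
\end{aligned}
$$
because $m_j>\log^2N$ and $\varepsilon_k\le\Delta/4$. Over the large units, the factors in parentheses have average at most $\sum_k(\Pi_k\pi^0_{0k})^{1/2}+N^{-1}\le1+N^{-1}$. Their product is therefore at most $e$.

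Let $N_k$ be the total size of the large units with label $k$. We have shown that
$$
Ee^{\{\ell(\Psi)-\ell(\Psi^0)\}/2}\le e^{1-\Phi(\Psi)},\qquad
\Phi(\Psi)=\frac18\sum_{g\ge1}s_g\|h_g-h_g^0\|_1^2+\frac{c_1}2\sum_kN_k\varepsilon_k^2.\tag{10}
$$

By (R1), each $k$ has either $N_k\gtrsim N$ or a stratum $g\ge1$ with $s_g\pi^0_{gk}\gtrsim N$. In the second case $s_g(\pi^0_{gk})^2\gtrsim N$, and (R3) gives
$$
\Phi\gtrsim N\prod_{k'}\|\beta_{k'}-\beta_k^0\|^2.
$$
If some $V_k$ is empty, either case yields $\Phi\gtrsim N\gtrsim N\rho^2$. Otherwise every $V_k$ is a singleton, and $\prod_{k'}\|\beta_{k'}-\beta_k^0\|\ge\varepsilon_k(3\Delta/4)^{K-1}$. Then $\Phi\gtrsim N\max_k\varepsilon_k^2\gtrsim N\rho^2$. The second part of (R3) also gives
$$
\Phi\ge\kappa^{-C}\sum_{g\ge1}s_g\|\pi_g-\pi_g^0\|^2-N\|\beta-\beta^0\|^2.
$$

To make these bounds uniform, take an $N^{-3}$-net of $\Theta^K$. Approximate each probability vector $\pi$ by $\pi'$ proportional to $(\lceil N^2\pi_k\rceil)_k$. Then $\pi_k\le(1+K/N^2)\pi_k'$ and $|\pi_k-\pi'_k|\le(K+1)/N^2$. The resulting finite set $\mathcal M$ has $\log|\mathcal M|\lesssim p$.

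By (R2) and (R4), $\|\nabla\log f_j\|\lesssim m_j\sqrt p$. Hence the approximation $\Psi'$ of any $\Psi$ satisfies $\ell(\Psi)\le\ell(\Psi')+1$. By (10), outside an event of probability $e/N$,
$$
\ell(\Psi')-\ell(\Psi^0)\le-2\Phi(\Psi')+2\log(N|\mathcal M|)\qquad\text{for all }\Psi'\in\mathcal M.
$$
Insert the two lower bounds on $\Phi(\Psi')$. Replacing $\Psi'$ by $\Psi$ in them costs $O(1)$, which proves (7) and (8). For the last assertion, use a net of the vectors supported on $\mathcal S$. ∎

### S2. Consistency and selection in Theorems 1 and 2

*Step 1: a preliminary rate.* By (7), $\|\tilde\beta-\beta^0\|\lesssim r_N$. Thus $\mathcal D$ contains every $\beta\in\Theta^K$ within $\Delta/4$ of $\beta^0$, and
$$
\|\beta-\beta^0\|\le\rho(\beta)+2\|\tilde\beta-\beta^0\|\qquad(\beta\in\mathcal D).
$$
Both penalties satisfy
$$
\mathcal P(\beta^0)-\mathcal P(\beta)\le a_N\sqrt d\,\|\beta-\beta^0\|.
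$$
For MIXGL2 this follows from the triangle inequality. For MIXGL1, put $S_l=\sum_kw_{kl}|\beta_{kl}|$. When $S_l^0>0$, use $\sqrt{S_l^0}-\sqrt{S_l}\le(S_l^0-S_l)_+/\sqrt{S_l^0}$, together with $w_{kl}/\sqrt{S_l^0}\le a_N$ on $\mathcal S$.

Comparing $\hat\Psi$ with $\Psi^0$ and using (A), we obtain
$$
\ell(\hat\Psi)-\ell(\Psi^0)\ge-\kappa^C\sqrt{Nd}\,\|\hat\beta-\beta^0\|.\tag{11}
$$
With (7), this gives $N\rho(\hat\beta)^2\lesssim p+\sqrt{Nd}\{\rho(\hat\beta)+r_N\}$. Hence $\|\hat\beta-\beta^0\|\lesssim r_N$.

*Step 2: exact zeros.* This step uses convexity, so it is unaffected by boundary mixing proportions. For large units put $M_j=Cm_jI$, and let $\Lambda=\|\sum_jM_j\|$. By (5), $\Lambda\lesssim N$.

Each function
$$
\beta\mapsto\log f_j(y_j;\beta_k)+\tfrac12\sum_{k'}\beta_{k'}'M_j\beta_{k'}
$$
is convex. Convexity is preserved by log-sum-exp, sums and maxima. Therefore $L(\beta)=\max_\pi\ell(\beta,\pi)$ becomes convex after adding $\Lambda\|\beta\|^2/2$. Equivalently, for $0\le t\le1$,
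$$
L\{(1-t)\beta+t\beta'\}\le(1-t)L(\beta)+tL(\beta')+\tfrac12\Lambda t(1-t)\|\beta-\beta'\|^2.\tag{12}
$$

Let $L^*=\max_{\Theta^K}L$. By (7), $L^*-L(\beta^0)\lesssim p$. Let $\bar\beta$ be $\hat\beta$ with its coordinates outside $\mathcal S$ set to zero. Then $\|\bar\beta-\beta^0\|_1\lesssim\sqrt d\,r_N\ll1$, so $\bar\beta\in\mathcal D$ and $2\beta^0-\bar\beta\in\Theta^K$. Applying (12) at the midpoint of these two vectors gives
$$
D:=L^*-L(\bar\beta)\le2\{L^*-L(\beta^0)\}+\Lambda\|\bar\beta-\beta^0\|^2\lesssim p.
$$

Suppose $v=\hat\beta-\bar\beta\ne0$. We claim that
$$
L(\hat\beta)-L(\bar\beta)\le(D/r_N+\Lambda r_N/2)\|v\|_1\lesssim Nr_N\|v\|_1.\tag{13}
$$
If $\|v\|_1\ge r_N$, this follows from the definition of $D$. Otherwise apply (12) to $\bar\beta$ and $\bar\beta+r_Nv/\|v\|_1\in\Theta^K$, with $t=\|v\|_1/r_N$.

On the other hand,
$$
\mathcal P(\hat\beta)-\mathcal P(\bar\beta)\ge c(b_N/K)^{1/2}\|v\|_1.\tag{14}
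$$
This is immediate for MIXGL2. For MIXGL1, (A) and (B) imply $w_{kl}\le Ca_N^2\le b_N$ on $\mathcal S$. Thus $\bar S_l=\sum_kw_{kl}|\bar\beta_{kl}|\le CKb_N$. Since $\|v_{\cdot l}\|_1\le CK$, covariate $l$ contributes at least
$$
(\bar S_l+b_N\|v_{\cdot l}\|_1)^{1/2}-\bar S_l^{1/2}\ge c(b_N/K)^{1/2}\|v_{\cdot l}\|_1.
$$
By (13), (14) and (B), $\bar\beta$ has a strictly larger penalized profile likelihood than $\hat\beta$. This contradiction shows that $\hat\beta$ is supported on $\mathcal S$.

*Step 3: the final rates.* Now $\rho(\hat\beta)=\|\hat\beta-\beta^0\|$. Combining (11) with the last assertion of Lemma 1 gives
$$
\|\hat\beta-\beta^0\|^2\lesssim d/N,\qquad\sum_{g\ge1}s_g\|\hat\pi_g-\pi_g^0\|^2\lesssim d.\tag{15}
$$
By (C), each nonzero group (MIXGL2) or coefficient (MIXGL1) keeps at least half its magnitude. This proves the first two parts of both theorems. ∎

### S3. Asymptotic normality in Theorems 1 and 2

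Now write $v=\hat\beta_{\mathcal S}-\beta^0_{\mathcal S}$. By (15), $\hat\beta$ is interior to $\mathcal D$. The penalty is differentiable there in the coordinates $\mathcal S$, with gradient norm at most $a_N\sqrt d$. Hence (A′) gives
$$
\|\nabla_{\mathcal S}\ell(\hat\Psi)\|\ll\sqrt N.\tag{16}
$$
Call a random vector $R$ *negligible* if $\|R\|\ll\sqrt{Nd}$ and $|u'R|\ll\sqrt N$ for each deterministic sequence of unit vectors $u$. We expand the score in three parts.

*Strata in $\mathcal G$.* Let $\eta=(\beta_{\mathcal S},\pi_{g1},\ldots,\pi_{g,K-1})$, and let $\ell_g$ be the contribution of stratum $g$. For a direction $u=(u_1,\ldots,u_K,\xi)$, put
$$
|u|_j^2=u'\bar M_ju=\sum_ku_k'M_ju_k+\|\xi\|^2.
$$
By (R2), $E|u|_j^4\lesssim\|u\|^4$ and $E\max_j\|\bar M_j\|^2\lesssim d^2$.

By (15), $\delta=\hat\eta-\eta^0$ satisfies $\|\delta\|^2\lesssim d/s_g\ll1$. All mixing proportions on the segment from $\eta^0$ to $\hat\eta$ therefore exceed $1/(2\kappa)$. On this segment, the chain rule for log-sum-exp gives
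$$
|D^r\log h_j[u^1,\ldots,u^r]|\lesssim\prod_{t=1}^r|u^t|_j,\qquad r\le3.\tag{17}
$$
In particular, $\|I_g\|\lesssim1$. For a lower bound, apply (R3) at $\eta^0+tu$, divide by $t$, and let $t\downarrow0$. Balance and separation give
$$
\|u\|\lesssim\int|u'\nabla h_g|\le(u'I_gu)^{1/2}.
$$
Thus the eigenvalues of $I_g$ and $\tilde I_g$ lie in $[\kappa^{-C},\kappa^C]$.

Let $H_j=\nabla^2\log h_j(y_j)$ at $\eta^0$. The unit densities average to $h_g^0$, so $\sum_{j\in g}EH_j=-s_gI_g$. By (17), $u'H_j^2u\lesssim\|\bar M_j\|\,|u|_j^2$, and hence $\|EH_j^2\|\lesssim d$. Since $s_g\ge d$, inequalities (5) and (6) give
$$
\Big\|\sum_{j\in g}H_j+s_gI_g\Big\|\lesssim\sqrt{s_gd},\qquad\Big\|\sum_{j\in g}\bar M_j\Big\|\lesssim s_g.
$$
For a deterministic unit $u$, (5) and the moment bounds also give
$$
\Big\|\sum_{j\in g}|u|_j\bar M_j\Big\|\lesssim s_g+d^{3/2}\lesssim N,\qquad\sum_{j\in g}|u|_j\lesssim s_g.\tag{18}
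$$
Taylor's formula now yields, for all unit $u$,
$$
\nabla\ell_g(\hat\eta)=\nabla\ell_g(\eta^0)-s_gI_g\delta+R_g,\qquad|u'R_g|\lesssim d+\sum_{j\in g}|u|_j|\delta|_j^2.\tag{19}
$$
For deterministic $u$, split $|\delta|_j^2$ into its $\beta$ and $\pi$ parts. By (15) and (18), the last sum is
$$
\lesssim N\|v\|^2+s_g\|\hat\pi_g-\pi_g^0\|^2\lesssim d.
$$
Uniformly in $u$, it is $\lesssim\sqrt d\,s_g\|\delta\|^2\lesssim d^{3/2}$. As $d\ll\sqrt N$, the $R_g$ are negligible.

Put $Q_g=(I,-I_{g,\beta\pi}I_{g,\pi\pi}^{-1})$, so that $\|Q_g\|\lesssim1$, and let $\psi_g=Q_g\nabla\log h_g$ at $\eta^0$. The $\pi$-score vanishes at $\hat\eta$, because $\hat\pi_g$ is interior. Multiplying (19) by $Q_g$ gives
$$
\nabla_{\mathcal S}\ell_g(\hat\eta)=\sum_{j\in g}\psi_g(y_j)-s_g\tilde I_gv+Q_gR_g.\tag{20}
$$
In $L^2(h_g^0)$, $\psi_g$ is orthogonal to constants and to each $\{f_g(\cdot;\beta_k^0)-f_g(\cdot;\beta_K^0)\}/h_g^0$. It therefore has mean zero under every component. So the summands in (20) are centred whatever the $\omega_j$, and their covariances add to $s_g\tilde I_g$.

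*Other small units.* By (C′) and $Gd^{1/2}N^{1/4}\ll\sqrt N$, there are $\ll\sqrt N$ of these. For any mixing proportions, the score for $\beta_k$ is $\tau_{jk}\nabla\log f_j(y_j;\beta_k)$, where $\tau_{jk}$ is the fitted posterior probability of label $k$. Hence $|u'\nabla_{\mathcal S}\log h_j|\le|(u,0)|_j$. This bound has mean $\lesssim1$ for a fixed unit $u$, and is $\lesssim\sqrt d$ uniformly. The total contribution is negligible.

*Large units.* By (9), Markov's inequality and a union bound,
$$
f_j(y_j;\beta_k^0)/f_j(y_j;\beta^0_{z_j})\le e^{-cm_j}\qquad\text{for all large }j\text{ and }k\ne z_j.
$$
Replacing $\beta^0$ by $\hat\beta$ changes each log-density by at most $Cm_j\|v\|_1=o(m_j)$, so the bound persists with a smaller $c$.

Optimality of $\hat\pi_0$ in the direction of each vertex of the simplex gives
$$
\sum_{j\text{ large}}f_j(y_j;\hat\beta_k)/\hat h_j(y_j)\le s_0.
$$
Thus $\hat h_j(y_j)\ge f_j(y_j;\hat\beta_{z_j})/N$, and $\tau_{jk}\le Ne^{-cm_j}$ for $k\ne z_j$. Since $m_j>\log^2N$, the total score of the large units differs by $o(1)$ from their score with known labels. By (R4), the latter equals
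$$
U_0-\sum_{j\text{ large}}J_jv+R_0,\qquad\|R_0\|\le CN\|v\|^2\lesssim d,
$$
where $U_0$ is the known-label score at $\beta^0$.

*Conclusion.* Adding the three parts and using (16),
$$
\mathcal Iv=U+R,\qquad U=U_0+\sum_{g\in\mathcal G}\sum_{j\in g}\psi_g(y_j),\tag{21}
$$
where $EU=0$, $\operatorname{Cov}(U)=\mathcal I$ and $R$ is negligible.

By (R1) and (C′), either some $g\in\mathcal G$ has $s_g\gtrsim N$, or $N_k\gtrsim N$ for every $k$. In both cases the eigenvalues of $\mathcal I/N$ lie in $[\kappa^{-C},\kappa^C]$. Therefore
$$
E\|\mathcal I^{-1}U\|^2=\operatorname{tr}\mathcal I^{-1}\gtrsim d/N,\qquad\|\mathcal I^{-1}R\|^2\ll d/N,
$$
which proves the stated $O_p$ bound.

For a deterministic unit $u$, put $w=\mathcal I^{-1/2}u$. Then $\|w\|\lesssim N^{-1/2}$ and $u'\mathcal I^{1/2}v=w'U+o_p(1)$. The small units satisfy
$$
\sum_{g\in\mathcal G}\sum_{j\in g}E\{w'\psi_g(y_j)\}^4\lesssim N^{-1}.
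$$
Since $\|w\|_1\to0$, (R4) gives, for each fixed $t$,
$$
\log Ee^{tw'U_0}=\tfrac12t^2\operatorname{Var}(w'U_0)+O(N\|w\|^3),
$$
and the remainder tends to zero. Along any subsequence on which the two variances converge, these independent parts have normal limits, possibly degenerate, with variances adding to one. Hence $w'U\to\mathcal N(0,1)$, and the Cramér–Wold device completes the proof. ∎

In an ordinary FMR model the full scores are centred and identically distributed. Using (19) directly then gives joint normality with $\hat\pi$, as in HWF.

### S4. Proofs of Theorem 3 and Proposition 2

We obtain (R3) from a version of the classical annihilating polynomial argument in the method of moments.

**Lemma 2.** *Suppose $\|f_g(\cdot;\vartheta)-f_g(\cdot;\vartheta')\|_1\lesssim\|\vartheta-\vartheta'\|$. Suppose also that, for $1\le R\le2K-1$ and any $\vartheta_0,\ldots,\vartheta_R\in\Theta$, there is a function $\phi$ with $|\phi|\le1$ and*
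$$
E_{\vartheta_r}\phi=0\quad(1\le r\le R),\qquad E_{\vartheta_0}\phi\ge c^R\prod_{r=1}^R\|\vartheta_0-\vartheta_r\|.\tag{22}
$$
*Then (R3) holds.*

*Proof.* Take $\vartheta_0=\beta_k^0$. For the first inequality, annihilate the $K$ fitted components and the other $K-1$ true ones. Then $\int\phi(h_g^0-h_g)=\pi^0_{gk}E_{\vartheta_0}\phi$, and (22) applies.

For the second, annihilate only the other true components. This gives
$$
|\pi_{gk}-\pi_{gk}^0|\lesssim\Big\|\sum_{k'}\pi_{gk'}f_g(\cdot;\beta^0_{k'})-h_g^0\Big\|_1\lesssim\|h_g-h_g^0\|_1+\|\beta-\beta^0\|.\qquad∎
$$

**Proof of Theorem 3.** The lower bound in (D) makes $\Theta$ bounded, and the bound on $\|x\|_\infty$ supplies the $\ell_1$-balls. Also $G\le2\log^2N$. This proves (R1).

For a presence–absence species with $t_j>n/2$, replace $(y,x)$ by $(1-y,-x)$. Every species then has $m$ records, and its conditional family is exponential, with $T$ equal to the sum of $x$ over the records. Thus $\|T\|_\infty\le Cm$. We prove (22) and the bounds on $A$ in (R4) for all $m\ge2K-1$.

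*Counts and presence-only data.* We have $e^{-2B}\le q_\vartheta\le e^{2B}$, and the derivatives of $A$ are $m$ times the cumulants of one record. The bounds on $A$ follow from (D).

Put $g_r=\operatorname{sgn}(q_{\vartheta_0}-q_{\vartheta_r})$. Let $\phi$ be the average, over ordered choices of $R$ distinct records $X_1,\ldots,X_R$, of
$$
\prod_{r=1}^R\tfrac12\{g_r(X_r)-E_{\vartheta_r}g_r\}.
$$
Its mean is zero under each $\vartheta_r$ with $r\ge1$, and is $\prod_r\|q_{\vartheta_0}-q_{\vartheta_r}\|_1/2$ under $\vartheta_0$. Finally,
$$
\|q_\vartheta-q_{\vartheta'}\|_1\ge e^{-2B}\int|\log(q_\vartheta/q_{\vartheta'})|\,d\nu\ge\tfrac12e^{-2B}\iint|(\vartheta-\vartheta')'(x-\tilde x)|\,d\nu\,d\nu.
$$
Together with (D), this proves (22).

*Presence–absence data: pairing sites.* Here $m\le n/2$. Let $P_i=P_\vartheta(y_i=1)$. Exchanging the responses at two sites shows that $P_i/P_{i'}$ and $(1-P_i)/(1-P_{i'})$ are at most $e^{2B}$. Since $\sum_iP_i=m$, the probabilities $P_i$ and $1-P_i$ are within a factor $e^{2B}$ of $m/n$ and $1-m/n$, respectively.

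Conditioning on some responses leaves a law of the same form. Consequently, any prescribed pattern of $R$ presences and $R$ absences at $2R$ distinct sites has probability at least
$$
e^{-4BR}(m)_R(n-m)_R/(n)_{2R},\tag{23}
$$
where $(\cdot)_R$ is a falling factorial.

Fix disjoint pairs of sites, and condition on their sums and on all other responses. The discordant pairs $(i,i')$ are then independent, with $P(y_i=1)=\sigma\{\vartheta'(x_i-x_{i'})\}$, where $\sigma$ is the logistic function.

Apply this to a matching with $\lfloor n/2\rfloor$ pairs. By (23), each pair is discordant with probability at least $cm/n$. The conditional variance formula gives
$$
\operatorname{Var}_\vartheta(u'T)\ge c\frac mn\sum_{\text{pairs}}\{u'(x_i-x_{i'})\}^2.
$$
Averaging over matchings and using (D) gives $\nabla^2A\succeq cmI$.

For (22), define
$$
\phi_r(i,i')=\mathbf 1\{y_i\ne y_{i'}\}\,[y_i-\sigma\{\vartheta_r'(x_i-x_{i'})\}]\,\operatorname{sgn}\{(\vartheta_0-\vartheta_r)'(x_i-x_{i'})\},
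$$
$$
\phi=\frac1{2^R(m)_R(n-m)_R}\sum\prod_{r=1}^R\phi_r(i_r,i_r'),
$$
where the sum runs over ordered tuples of $2R$ distinct sites. The denominator counts the tuples in which every pair is discordant, so $|\phi|\le1$.

Under $\vartheta_r$, the $r$th factor has conditional mean zero, and hence $E_{\vartheta_r}\phi=0$. Under $\vartheta_0$, its conditional mean on a discordant pair is at least $c|(\vartheta_0-\vartheta_r)'(x_i-x_{i'})|$. By (23),
$$
E_{\vartheta_0}\phi\ge c^Rn^{-2R}\sum\prod_{r=1}^R|(\vartheta_0-\vartheta_r)'(x_{i_r}-x_{i_r'})|.
$$
Sum over one pair at a time. At most $4K$ sites are excluded at each stage, so (D) proves (22).

*Presence–absence data: upper bounds on derivatives.* We use the half-plane property of $e_m$ [Choe et al. (2004)]. Deriving correlation bounds from such a zero-free region follows an idea of Alimohammadi et al. (2021).

If complex numbers $v_i$ lie in an open half-plane bounded by a line through zero, then $e_m(v)\ne0$. Indeed, by the Gauss–Lucas theorem, the $(n-m)$th derivative of $\prod_i(t+v_i)$ does not vanish at $t=0$.

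On the complex polydisc $\|\zeta\|_\infty<\pi/8$, put
$$
v_i=e^{x_i'\vartheta+\zeta_i},\qquad F(\zeta)=\log e_m(v),\qquad O_i(\zeta)=v_ie_{m-1}(v_{-i})/e_m(v_{-i}).
$$
These functions are holomorphic, and $\partial_iF=O_i/(1+O_i)$. Multiplying $v_i$ by any $t\ne0$ with $\operatorname{Re}t\ge0$ keeps all variables in an open half-plane. Thus $1+tO_i\ne0$ for all such $t$, which forces $\operatorname{Re}O_i\ge0$.

A holomorphic function $f$ on the unit disc with $\operatorname{Re}f\ge0$ and $f(0)>0$ satisfies Carathéodory's inequality $|f(z)|\le f(0)(1+|z|)/(1-|z|)$. Applying it along complex lines gives
$$
|\partial_iF(\zeta)|\le|O_i(\zeta)|\le3O_i(0)=\frac{3P_i}{1-P_i}\le\frac{Cm}n\qquad(\|\zeta\|_\infty\le\pi/16).
$$
Give the sites the uniform probability measure. By Cauchy's estimates, $D^2F(0)$ has norm at most $Cm$ on $L^1\times L^\infty$, and $D^3F(0)$ has norm at most $Cm$ on $L^1\times L^\infty\times L^\infty$. By symmetry, the $L^1$ factor may occupy any position.

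The multilinear Riesz–Thorin theorem states that a common norm bound is preserved under convex combinations of the reciprocal exponents [Bergh and Löfström (1976), Theorems 4.4.1 and 5.1.1]. The same bounds therefore hold on $L^2\times L^2$ and $L^3\times L^3\times L^3$. Evaluating at the vectors $(x_i'u_t)_i$ and using (D) gives the upper bounds on $A$ in (R4).

*The remaining conditions.* In all three models, the Fisher information is at most $CmI$. This gives the Lipschitz hypothesis of Lemma 2 for small species, and hence (R3).

For (R2), take
$$
M_j=2m_j\sum_{\text{records of }j}xx'+Cm_j^2I.
$$
The expected counting measure of the records is at most $e^{2B}m_j\nu$. Thus $\|\nabla A\|\le Cm_j$, and the derivative inequalities follow from the bounds on $A$. By (D), $\|EM_j\|\le Cm_j^2$ and $E(u'M_ju)^2\le Cm_j^4$ for unit $u\in\mathcal V$. Also $\|M_j\|\le Cm_j^2p$ and $\|M_j|_{\mathcal V}\|\le Cm_j^2d$. As $m_j\le\log^2N$, these are the required moment bounds. Smoothness in $L^1$ follows from boundedness of $T$. ∎

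**Proof of Proposition 2.** Conditions (R1) and (C′) are immediate, and there are no large units. Sub-Gaussian moment bounds and dominated convergence give (R2) with $M_j=Cx_jx_j'$, as well as the Lipschitz hypothesis of Lemma 2.

Write the response as a sum of Bernoulli trials $y^{(r)}$, and set
$$
\phi=E\Big[\prod_{r=1}^R\{y^{(r)}-\sigma(x'\vartheta_r)\}\operatorname{sgn}\{x'(\vartheta_0-\vartheta_r)\}\ \Big|\ x,y\Big].
$$
By sufficiency, this conditional expectation does not depend on the sampling parameter. Its mean is zero under $\vartheta_1,\ldots,\vartheta_R$, and is $E\prod_r|\sigma(x'\vartheta_0)-\sigma(x'\vartheta_r)|$ under $\vartheta_0$.

By a union bound, with probability at least $1/4$, all $|x'\vartheta_r|$ are at most $C$ and $|x'(\vartheta_0-\vartheta_r)|\ge c\|\vartheta_0-\vartheta_r\|$ for every $r$. This proves (22), and hence (R3). ∎

### S5. Proof of Proposition 1

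The fitted intercepts turn the mixture likelihood into nearly a classification likelihood, whose bias is well known [Bryant and Williamson (1978)].

Let $x_i=\pm1$ on two halves of the sites. Take $\beta^0=(b,1)$, with $b$ large, and $ne^{\alpha_j}\cosh1=1$. A species total $m$ is Poisson with mean $Z=\cosh b/\cosh1$ under archetype 1, and mean $1$ under archetype 2. With probability tending to one, both archetypes contribute order $s$ retained records, and all totals are $O(\log s/\log\log s)$. The assumptions of Theorem 3 and the third sufficient condition for (C′) follow.

For one species put
$$
T=\sum_iy_ix_i,\qquad F(\vartheta)=e^{\vartheta T}/(\cosh\vartheta)^m,\qquad\chi(t)=te^{1-t}.
$$
We allow $\alpha_j=-\infty$, so species with $m=0$ contribute a constant. For $m\ge1$, the likelihood maximized over the intercept is, up to a factor free of $(\beta,\pi)$,
$$
H(\beta,\pi)=\sup_{t>0}\sum_k\pi_kF(\beta_k)\chi(t\cosh\beta_k)^m.
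$$
Since $\chi\le1=\chi(1)$, we always have $H\ge\max_k\pi_kF(\beta_k)$. If $\cosh\beta_1/\cosh\beta_2\ge Z/2$, then also
$$
H\le(1+\epsilon_b)\max_k\pi_kF(\beta_k),\qquad\epsilon_b=\sup_{t>0,\,z\ge Z/2}\min\{\chi(t),\chi(zt)\}.\tag{24}
$$
Here $\epsilon_b\to0$ as $b\to\infty$.

Let $W(\beta,\pi)=\mathbf 1\{m\ge1\}\log\max_k\pi_kF(\beta_k)$ and $\mathcal E=\{m\ge1,\ F(1)>F(b)\}$. Then
$$
EW\{(b,\vartheta),\pi^0\}-EW(\beta^0,\pi^0)\ge Q(\vartheta):=E[\mathbf 1_{\mathcal E}\log\{F(\vartheta)/F(1)\}].
$$
We have $Q'(1)=E[\mathbf 1_{\mathcal E}(T-m\tanh1)]$ and $|Q''|\le E[m\mathbf 1_{\mathcal E}]$.

Under archetype 2, the score $T-m\tanh1$ has mean zero. It is nonnegative outside $\mathcal E$, by concavity of $\log F$. The event $\{m=T=1\}$ lies outside $\mathcal E$. Hence
$$
E_2[\mathbf 1_{\mathcal E}(T-m\tanh1)]\le-(1-\tanh1)P_2(m=T=1)=:-4c_0,
$$
where $c_0>0$ does not depend on $b$.

Let $\varrho$ be the Hellinger affinity between single records from the two archetypes. It stays bounded away from one as $b\to\infty$. Therefore
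$$
E_1[m\mathbf 1_{\mathcal E}]\le E_1[m\varrho^m]=Z\varrho e^{-Z(1-\varrho)}\to0.
$$
Since $|T-m\tanh1|\le2m$, we can fix $b$ so that $Q'(1)\le-c_0$, $|Q''|\le1$ and $\epsilon_b<c_0^2/8$. Then $Q(1-c_0)\ge c_0^2/2$.

Near $(\beta^0,\pi^0)$, $W$ is Lipschitz with constant $C(m+1)$. The law of $(m,T)$ does not depend on $n$. By (24) and the law of large numbers, there is a fixed neighbourhood on which the profile log-likelihood is at most
$$
\sum_jW_j(\beta^0,\pi^0)+sc_0^2/4,
$$
with probability tending to one. At $((b,1-c_0),\pi^0)$ it is at least $\sum_jW_j(\beta^0,\pi^0)+sc_0^2/3$.

The penalty at the latter point is at most $CN\lambda a_N=o_p(s)$, and the penalty is everywhere nonnegative. No global maximizer can therefore lie in the neighbourhood. Symmetry of the likelihood excludes its relabelling too. ∎
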